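# The Worst-Case Value of Dual Information in Column Generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual-optimal inequalities are meant to shorten column generation by telling it where the optimal dual values lie. We determine, up to constant factors, how much such knowledge can save in the worst case. We consider cutting stock masters that have the exchange property of Gschwind and Irnich and whose side constraints are visible only through an exact pricing oracle. There are $\bar m\ge1053$ distinct piece lengths. The roll length $L$ is a multiple of the total length of a basic demand vector, and at least a fixed large power of it.

Solving the linear master exactly takes $\Theta(\bar m^2\log L)$ pricing calls. Suppose that an optimal dual solution is supplied whose columns of zero reduced cost arise by exchanges from at most $k$ columns, where $k\ge300\bar m$. Then the number of calls is $\Theta(\min\{k,\bar m^2\log L\})$. Perfect dual information thus saves a factor of order $\bar m\log L$ at low dual degeneracy, and only a constant factor at high dual degeneracy. We also give tight bounds for high-accuracy solutions and for detecting over-stabilization. All lower bounds hold for randomized algorithms.

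*Key words:* Column generation, dual inequalities, stabilization, oracle complexity

## 1. Introduction

Column generation (CG) solves a linear program with many variables by alternating between a restricted master program (RMP) and a pricing problem. Pricing is often the expensive step, and many calls are typically spent on the last part of the optimality gap. This tailing-off is commonly attributed to unstable dual values.

Valério de Carvalho (2005) and Ben Amor *et al.* (2006) proposed to counter it with prior knowledge about optimal dual solutions. Gschwind and Irnich (2014) derived such knowledge from properties of the coefficient matrix. They also generated inequalities dynamically and admitted possibly invalid ones, followed by a recovery step. Later work supplies further families of inequalities (Haghani *et al.*, 2020) or learns them from data (You *et al.*, 2026).

We use the unit-cost models

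$$(P)\quad z_P=\min\{\mathbf 1^\top\lambda: A\lambda=b,\ \lambda\ge0\},\qquad (D)\quad \max\{b^\top\pi: A^\top\pi\le\mathbf 1\}.$$

Let $D^*$ be the set of optimal solutions to $D$. An inequality valid for all of $D^*$ is a *dual-optimal inequality* (DOI). A system satisfied by at least one point of $D^*$ is a set of *deep dual-optimal inequalities* (DDOIs).

The limiting case of these methods is that $D^*$ is a single known point. Gschwind and Irnich (2014, Remark 2) come close to it with cutting stock instances without loss. There, dual values proportional to the lengths are optimal, but they observe that this does not produce a primal solution. We ask how much of the work remains once the dual problem has been solved.

We give three answers for cutting stock with side constraints and long rolls; the precise assumptions are in Section 2. First, we determine the order of the number of pricing calls when no dual solution is given. Second, we determine it when an optimal dual solution is given, as a function of the dual degeneracy. Third, we show that checking whether given inequalities are DDOIs can take the same order of calls as solving the master from scratch.

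Two classical lower bounds are closest to ours.

- Nemirovski and Yudin (1983) showed that convex minimization in dimension $m$ to high accuracy $\varepsilon$ needs $\Omega(m\log(1/\varepsilon))$ calls. Braun *et al.* (2017) proved a distributional version by a string-guessing argument. The slopes in these instances shrink geometrically, so with integer entries at most $L$ they give only $\Omega(m\log L)$.
- Maass and Turán (1994) obtained a bound of order $m^2\log L$ for learning a halfspace on a grid, by using coordinates as digits. Their oracle may return any counterexample. An exact pricing oracle must return a most violated constraint, which can reveal a whole hidden number at once.

We use the ideas of both. Releasing hidden data in stages is also a familiar device (Nemirovski, 1994). The new step packs $\Omega(m)$ independent search problems, each of dimension $\Omega(m)$, into $m$ rows without letting the entries grow from one problem to the next. Exact pricing must then solve these problems one after another. In related oracle models, Klein and Young (2015) give lower bounds for Dantzig–Wolfe methods at moderate accuracy, and Dadush *et al.* (2026) give algorithms for exact solutions.

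Section 2 defines the model and states the results. Section 3 constructs a hard family of linear forms, and Section 4 turns it into cutting stock instances. Section 5 provides matching algorithms, and Section 6 concludes. All proofs are in Section A of the Appendix.

## 2. Pricing Complexity with and without Dual Information

Let the rows $i\in I$ have lengths $w_i\in\mathbb Z_{>0}$, of which $\bar m$ are distinct. We write $u_i$ for the $i$th unit vector, and logarithms are binary. A *pattern* is a vector $a\in\mathbb Z_+^I$ with $w^\top a\le L$.

**Definition 1.** (Exchanges) An *exchange* replaces one piece $h$ in a pattern by pieces $t\in\mathbb Z_+^I$ with $w^\top t\le w_h$. It is a *swap* if $t$ is a single piece of length $w_h$. A pattern *derives* from $a$ if it results from $a$ by zero or more exchanges. The class $\mathcal A$ consists of all sets $A$ of patterns that contain the unit vectors and are closed under exchanges.

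Each $A\in\mathcal A$, viewed as a matrix, has the $(h,t)$-exchange property of Gschwind and Irnich (2014) whenever $w^\top t\le w_h$. By their Proposition 3, the corresponding *weighted subset inequalities* (WSIs) $\pi_h\ge t^\top\pi$ are DOIs for every $b>0$.

The demands are proportional to a *basic demand vector* $\tilde b\in\mathbb Z_{>0}^I$, for example $\tilde b=\mathbf 1$. Put $W=w^\top\tilde b$. We assume

$$\bar m\ge1053,\qquad L=gW\ \text{ for an integer } g,\qquad L\ge W^{300}. \tag{A}$$

These constants are not optimized. Since $P$ is homogeneous in $b$, we take $b=g\tilde b$. Then $w/L$ is dual feasible with value $1$, and $z_P=1$ holds exactly when there is a solution without loss.

An algorithm knows $w$, $L$, and $b$, but not $A$. In a *pricing call* it chooses any $\pi\in\mathbb R^I$ and receives the lexicographically largest maximizer of $\pi^\top a$ over $A$. Its solution may use unit vectors and all patterns that derive from returned ones. All other computation is free. The algorithm may be randomized and must succeed with probability at least $2/3$ on every admissible instance. The *complexity* of a task is the least worst-case number of calls.

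**Definition 2.** (Dual Degeneracy) For $\pi^*\in D^*$, a column $a$ is *tight* if $a^\top\pi^*=1$. We denote by $\deg(\pi^*)$ the least size of a subset of $A$ from whose members all tight columns derive.

**Theorem 1.** *Assume (A) and $k\ge300\bar m$. Consider the instances $A\in\mathcal A$ that have some $\pi^*\in D^*$ with $\deg(\pi^*)\le k$.*

*(i) If no dual solution is given, computing an optimal solution to $P$ has complexity $\Theta(\bar m^2\log L)$.*

*(ii) If such a $\pi^*$ is given, the complexity is $\Theta(\min\{k,\ \bar m^2\log L\})$. The lower bound holds even under the promise $D^*=\{w/L\}$.*

**Theorem 2.** *Assume (A) and $0\le\varepsilon\le W^{-300}$, and read $\log(1/0)$ as $\infty$. On $\mathcal A$, each of the following tasks has complexity*

$$\Theta\big(\min\{\bar m\log(1/\varepsilon),\ \bar m^2\log L\}\big).$$

*(i) Computing a feasible solution to $P$ of cost at most $(1+\varepsilon)z_P$.*

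*(ii) The same task under the promise $D^*=\{w/L\}$.*

*(iii) Deciding whether the equalities $\pi=w/L$ are DDOIs, under the promise that $z_P>1+\varepsilon$ if they are not.*

All implied constants are absolute. Both theorems hold for *every* choice of $w$, $\tilde b$, and $L$ that satisfies (A).

Under the promise $D^*=\{w/L\}$, the algorithm knows every DOI and every set of DDOIs in advance. The lower bounds therefore apply to static and dynamic inequalities, over-stabilization with recovery, smoothing, and trust regions. The only requirement is that the side constraints are learned through pricing.

## 3. Linear Forms for Deriving Lower Bounds

### 3.1. Construction

Fix integers $d\ge50$, $n\ge1$, and $1\le T\le d$. Put $K=100dn$, choose an integer $R\ge\max\{4^n,K\}$, and put $B=R^3$ and $J=4T+1$. We define linear forms in

$$\alpha=(x,\gamma,\xi,\eta)\in\mathbb R^d\times\mathbb R^J\times\mathbb R^T\times\mathbb R^T.$$

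The set $\mathcal N$ consists of the forms $0$, $-\gamma_1$, and $\pm(B\gamma_{r+1}-\gamma_r)$ for $r<J$, together with

$$-\xi_r,\qquad \xi_r-K\gamma_{r+1},\qquad \eta_r-K^2\gamma_{r+1},\qquad (2j+1)\xi_r-j(j+1)\gamma_{r+1}-\eta_r$$

for $r\le T$ and $0\le j<K$. If all these forms are nonpositive, then $\gamma$ is a geometric sequence, and $(\xi_r,\eta_r)$ lies in a scaled polygon inscribed in a parabola.

Each *stage* $r\le T$ has hidden *signs* $\sigma_{rij}\in\{\pm1\}$ for $i\le d$ and $j\le n$, and a hidden *key* $\kappa_r\in\{1,\dots,K\}$. Define the integers

$$q_j=4^{n-j},\qquad c_{rij}=2\sum_{l<j}\sigma_{ril}\,q_l,\qquad p_{ri}=c_{r,i,n+1},$$

so that $|c_{rij}|\le\frac23R$. Define the auxiliary forms

$$v_r=x-\sum_{l<r}\gamma_lp_l,\qquad s_r=\eta_r-2\kappa_r\xi_r+\kappa_r^2\gamma_{r+1},\qquad \Gamma_r=-R^6\sum_{l<r}s_l .$$

The family $\mathcal F$ consists of the following forms, where $r\le T$, $i\le d$, and $j\le n$.

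| Name | Form |
|---|---|
| penalty | $R^{13}\nu$ for $\nu\in\mathcal N$ |
| box | $\Gamma_r+(2R-r)(\pm v_{ri}-2R\gamma_r)$ |
| search | $\Gamma_r+q_j\big(\sigma_{rij}(c_{rij}\gamma_r-v_{ri})+q_j\gamma_r\big)$ |
| key | $\Gamma_r+s_r+\gamma_J$ |

There are also two *final* forms, which do not belong to $\mathcal F$:

$$f^+=\Gamma_{T+1}+\gamma_{T+1},\qquad f^0=\Gamma_{T+1}+\gamma_J .$$

The idea is that a search or box form dominates the key form of a stage until all signs of that stage have been found. A box form dominates all later stages until the key has been found. The penalty forms prevent a query from gaining anything by leaving the intended scales.

Define $\alpha^*$ by

$$\gamma_r^*=B^{-r},\qquad x^*=\sum_{r\le T}\gamma_r^*p_r,\qquad \xi^*_r=\kappa_r\gamma^*_{r+1},\qquad \eta^*_r=\kappa_r^2\gamma^*_{r+1}.$$

**Proposition 1.** *The following statements hold for all signs and keys.*

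*(i) $|\mathcal F|+1\le104\,dnT$. All forms, including the final ones, have integer coefficients of absolute value at most $R^{16}$.*

*(ii) $\|\alpha^*\|_\infty\le1/4$. At $\alpha^*$, the key forms and $f^0$ equal $\gamma_J^*$, and the other forms in $\mathcal F$ are nonpositive.*

*(iii) If $f(\alpha)\le2\gamma_J$ for all $f\in\mathcal F\cup\{f^+\}$, then $\alpha=0$.*

### 3.2. Hiding Property

The next proposition is the core of the lower bounds. The dimension is only $d+6T+1$, yet exposing a final form takes order $dnT$ queries.

**Proposition 2.** *Draw all signs and keys uniformly and independently. There is a rule for replying to queries $\alpha$ with the following property. For every adaptive, possibly randomized querying procedure, with probability at least $0.98$, each of the first $\lfloor dnT/8\rfloor$ replies belongs to $\mathcal F$ and maximizes $f(\alpha)$ over $\mathcal F\cup\{f^+,f^0\}$.*

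## 4. Cutting Stock Instances

In addition to (A), suppose that

$$3(d+6T+1)\le\bar m,\qquad R\ge W^4,\qquad L\ge R^{22}. \tag{1}$$

Choose one representative row for each length. Assign disjoint triples of representatives to the coordinates $l$ of $\alpha$. If the triple of $l$ has lengths $\ell_1<\ell_2<\ell_3$, let $o_l\in\mathbb Z^I$ have the entries

$$\ell_2\ell_3(\ell_3-\ell_2),\qquad-\ell_1\ell_3(\ell_3-\ell_1),\qquad\ell_1\ell_2(\ell_2-\ell_1)$$

on that triple and zeros elsewhere. Then $\|o_l\|_\infty\le W^3$, and $o_l$ is orthogonal to both $w$ and $w^2=(w_i^2)_{i\in I}$.

For a form $f=\sum_lf_l\alpha_l$, put

$$o(f)=\sum_lf_lo_l,\qquad a(f)=b+\mu\,o(f-2\gamma_J),\qquad\text{where }\ \mu=\lfloor g/R^{17}\rfloor\ge R^4 .$$

Each of the following instances consists of all patterns that derive from its *generators*.

- $A^-$ has the generators $a(f)$ for $f\in\mathcal F$. It also has the generators $b+\mu\big(w_ju_i-w_iu_j-R^4o(\gamma_1)\big)$, where $i,j$ are representatives of consecutive distinct lengths, taken in both orders.
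- $A^+$ has the generators of $A^-$ and the final generator $a(f^+)$.
- $A^0$ has the generators $a(f)$ for $f\in\mathcal F$ and the final generator $a(f^0)$. It also has the generators $a_0=(1-1/g)b+\mu\,o(\gamma_1)$ and $a_r=a(B\gamma_{r+1}-\gamma_r+\gamma_J)$ for $1\le r<J$.

**Proposition 3.** *Under (A) and (1), these instances belong to $\mathcal A$, and the following statements hold.*

*(i) For $A^-$, we have $z_P>1+R^{-33T}$.*

*(ii) For $A^+$, we have $z_P=1$, $D^*=\{w/L\}$, and $\deg(w/L)\le104\,dnT+2\bar m$.*

*(iii) For $A^0$, some $\pi^*\in D^*$ has $\deg(\pi^*)\le\bar m$. No optimal solution to $P$ consists only of columns that derive from generators other than $a(f^0)$.*

## 5. Solution and Recovery Algorithms

The first upper bound is the center-of-gravity method (Levin, 1965; Newman, 1965), applied after aggregating rows of equal length.

**Proposition 4.** *For $A\in\mathcal A$ and $b$ as in Section 2, an optimal solution to $P$ can be computed with $O(\bar m^2\log L)$ calls. For $0<\varepsilon\le1/2$, a solution of cost at most $(1+\varepsilon)z_P$ can be computed with $O(\bar m\log(\bar m/\varepsilon))$ calls.*

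This algorithm uses only swaps and deletions of pieces. Hence, in the setting of Theorem 2, the remaining exchanges cannot improve the worst-case order.

The second upper bound adapts the idea of Ben Amor *et al.* (2006) to price in a small neighborhood of a known optimal dual solution.

**Proposition 5.** *For $A\in\mathcal A$ and a given $\pi^*\in D^*$, an optimal solution to $P$ can be computed with at most $\deg(\pi^*)$ calls.*

## 6. Conclusions

In the model studied here, dual degeneracy decides the worst-case value of dual information. An optimal dual solution lets CG restrict itself to tight columns. Up to a constant factor, the better of two simple strategies is then optimal: enumerate the tight columns up to exchanges, or ignore the dual solution and start from scratch. In particular, tailing-off can persist when the optimal dual solution is unique and known.

The lower bounds need long rolls, and hence patterns with large integer entries. They do not cover binary patterns. They count calls to a pricing oracle, so they do not bound the running time of algorithms that inspect the side constraints directly. As worst-case statements, they are compatible with the speedups that dual inequalities achieve on benchmarks.

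## Appendix

### A. Proofs

We first show that every query is close to one that respects the intended scales. Put $\delta=\max_{\nu\in\mathcal N}\nu(\alpha)\ge0$.

**Lemma 1.** *For every $\alpha$ there is a point $\alpha'=(x,\gamma',\xi',\eta')$, independent of the signs and keys, with $\|\alpha-\alpha'\|_\infty\le6R^2\delta$ and the following properties.*

*(a) $\gamma'_r=B\gamma'_{r+1}\ge0$ for $r<J$, and $0\le s_r(\alpha')\le2K^2\gamma'_{r+1}$ for $r\le T$.*

*(b) For each $r\le T$, at most one value of $\kappa_r$ gives $s_r(\alpha')<\gamma'_{r+1}/4$.*

*(c) If $f$ is a box, search, key, or final form, or one of the forms $\Gamma_r+\gamma_r$, then $|f(\alpha)-f(\alpha')|\le6R^{11}\delta$.*

**Proof of Lemma 1:**
Put $\gamma_1'=\max\{\gamma_1,0\}$ and $\gamma'_{r+1}=\gamma'_r/B$. By induction, $|\gamma_r-\gamma'_r|\le\delta$. Let $\xi'_r$ be the point of $[0,K\gamma'_{r+1}]$ nearest to $\xi_r$. Then $|\xi_r-\xi_r'|\le2K\delta$. Let $\eta_r'$ be the point nearest to $\eta_r$ in the nonempty interval

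$$\Big[\max_{0\le j<K}\big((2j+1)\xi'_r-j(j+1)\gamma'_{r+1}\big),\ K^2\gamma'_{r+1}\Big].$$

Then $|\eta_r-\eta_r'|\le(4K^2+K^2+1)\delta\le6R^2\delta$.

If $\gamma'=0$, then $\xi'=\eta'=0$, and (a) and (b) are immediate. Otherwise, the chords of the parabola lie above it, so $\eta'_r/\gamma'_{r+1}\ge(\xi'_r/\gamma'_{r+1})^2$. This gives

$$(\xi'_r/\gamma'_{r+1}-\kappa_r)^2\le s_r(\alpha')/\gamma'_{r+1}\le2K^2,$$

which proves (a) and (b).

The absolute coefficients of each form in (c) sum to at most $R^6T(K+1)^2+R^4\le R^9$, because $T\le R/100$. This proves (c). □

**Proof of Proposition 1:**
(i) There are $2+8T+T(K+3)$ penalty forms and $T(2d+dn+1)$ other forms in $\mathcal F$. Penalty coefficients are at most $R^{13}B$ in absolute value, and all others are at most $R^9$.

(ii) The norm bound follows from $|p_{ri}|\le R$, $K\le R$, and $B=R^3$. At $\alpha^*$, all $s_r$ and $\Gamma_r$ vanish. All forms in $\mathcal N$ are nonpositive, since $(\kappa_r-j)(\kappa_r-j-1)\ge0$. Moreover, $|v_{ri}/\gamma_r^*-p_{ri}|\le2R/B\le1/3$, so the box forms are nonpositive. Finally,

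$$\sigma_{rij}(p_{ri}-c_{rij})\ge2q_j-2\sum_{l>j}q_l\ge\tfrac43q_j .$$

Thus a search form has value at most $q_j\gamma_r^*(-\frac43q_j+\frac13+q_j)\le0$.

(iii) The penalty forms give $R^{13}\delta\le2\gamma_J\le2\gamma'_J+2\delta$, so $\delta\le3\gamma'_J/R^{13}$. By Lemma 1(c), the key forms and $f^+$ are at most $2\gamma'_J+8R^{11}\delta\le3\gamma'_J$ at $\alpha'$.

Put $E_r=3\gamma'_J-\Gamma_r(\alpha')$. The key form of stage $r$ gives $s_r(\alpha')\le E_r$, and hence $E_{r+1}\le(R^6+1)E_r$. The form $f^+$ now gives

$$R^{9T}\gamma'_J=\gamma'_{T+1}\le E_{T+1}\le3(R^6+1)^T\gamma'_J .$$

This forces $\gamma'_J=0$. Hence $\delta=0$, $\alpha=\alpha'$, and $\gamma$, $\xi$, and $\eta$ vanish. The box forms of stage 1 then give $x=0$. □

**Proof of Proposition 2:**
*The rule.* We maintain a current stage $r$, initially $1$. A query $\alpha$ is processed as follows.

1. If $\gamma_r\le0$, go to Step 2. Otherwise, define guesses for the signs of stage $r$. Start from $\hat c_{i1}=0$. Put $\hat\sigma_{ij}=1$ if $v_{ri}\ge\hat c_{ij}\gamma_r$ and $\hat\sigma_{ij}=-1$ otherwise, and put $\hat c_{i,j+1}=\hat c_{ij}+2\hat\sigma_{ij}q_j$. Let
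$$\beta_{ij}=q_j\big(|v_{ri}-\hat c_{ij}\gamma_r|+q_j\gamma_r\big).$$
Test whether $\hat\sigma_{ij}=\sigma_{rij}$ in nonincreasing order of $\beta_{ij}$, stopping at the first wrong guess. If no guess is wrong, the stage ends.
2. If $s_r(\alpha')<\gamma'_{r+1}/4$, the stage ends.
3. Reply with an *available* form of largest value at $\alpha$. The available forms are the penalty forms, all forms of earlier stages, the box forms of stage $r$, and the search forms of stage $r$ whose signs were just tested.

When a stage ends, we increase $r$ and process the same query again from Step 1. If stage $T$ ends, the rule *fails*.

*Correctness of replies.* Suppose that Step 3 is reached, and let $V$ be the value of the reply. We show that every unavailable form, including the final forms, has value at most $V$.

The penalty forms give $V\ge R^{13}\delta\ge0$. Therefore, the error in Lemma 1(c) is at most $\theta V$, where $\theta=6/R^2\le1/(10R)$.

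*(a) Search forms of stage $r$.* Write their values as $\Gamma_r(\alpha)+\ell_{ij}$. If $\gamma_r\le0$, the best box form has value at least $\Gamma_r(\alpha)+R\|v_r\|_\infty+2R^2|\gamma_r|$, and it dominates all of them.

Let $\gamma_r>0$, and suppose that the first $j-1$ guesses for coordinate $i$ are right. Then $c_{rij}=\hat c_{ij}$ and $\ell_{ij}\le\beta_{ij}$, with equality if guess $j$ is wrong. For $j'>j$, we have $|c_{rij'}-c_{rij}|\le\frac83q_j$, so

$$\ell_{ij'}\le\frac{q_j}4\big(|v_{ri}-\hat c_{ij}\gamma_r|+3q_j\gamma_r\big)<\beta_{ij}. \tag{2}$$

The same estimate gives $\beta_{ij'}<\beta_{ij}$, whether or not the guesses are right. Thus the tested indices form an initial segment for each $i$.

Let $\beta$ be the value $\beta_{ij}$ of the wrong guess. Its search form is available and has value $\Gamma_r(\alpha)+\beta$. In the coordinate of that guess, (2) bounds every untested $\ell_{ij'}$ by $\beta$. In any other coordinate, the first untested index $j$ satisfies $\ell_{ij}\le\beta_{ij}\le\beta$, and (2) bounds the later ones.

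In both cases, all search forms of stage $r$ are at most $V$. Since $\beta\ge\gamma_r$ in the second case, both cases also give

$$V\ge\Gamma_r(\alpha)+\gamma_r. \tag{3}$$

*(b) The key form $f$ of stage $r$.* Lemma 1(a) gives $\Gamma_r(\alpha')\le0$ and $s_r(\alpha')+\gamma'_J\le\gamma'_r/2$. Using (3),

$$f(\alpha)\le\theta V+\tfrac12\big(\Gamma_r(\alpha')+\gamma'_r\big)\le\theta V+\tfrac12(1+\theta)V\le V.$$

*(c) A form $f$ of a stage $r'>r$, or a final form with $r'=T+1$.* In this part, all auxiliary forms are evaluated at $\alpha'$. Put $S=2R-r-1$, so that $R\le S\le2R$. Since $\|v_{r'}\|_\infty\le\|v_r\|_\infty+2R\gamma'_r$, each type of form satisfies

$$f(\alpha')\le\Gamma_{r'}+S\big(\|v_r\|_\infty+3R\gamma'_r\big).$$

Step 2 did not end the stage, so $\Gamma_{r'}\le\Gamma_r-R^3\gamma'_r/4\le\Gamma_r-5RS\gamma'_r$. With $Z=\|v_r\|_\infty-2R\gamma'_r$, we obtain $f(\alpha')\le\Gamma_r+SZ$.

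The best box form of stage $r$ has value $\Gamma_r+(S+1)Z\le(1+\theta)V$ at $\alpha'$. Since $\Gamma_r\le0$,

$$f(\alpha)\le\theta V+\frac S{S+1}\big(\Gamma_r+(S+1)Z\big)\le\Big(1+2\theta-\frac1{2R+1}\Big)V\le V.$$

*Failure probability.* Call a stage *short* if it ends after fewer than $dn/4$ replies have been given in it. Condition on the randomness of the procedure and on all data of earlier stages. Replies in stage $r$ then depend on the hidden data only through the tested signs, as long as the stage lasts.

The first test of each sign is therefore wrong with conditional probability $1/2$, and each query makes at most one wrong test in the stage. Ending the stage in Step 1 requires all $dn$ signs to have been tested. The probability that a short stage ends this way is at most

$$\Pr[\mathrm{Bin}(dn,1/2)<dn/4]\le e^{-dn/8}<0.002 .$$

Next, consider the queries that would be made if Step 2 were omitted in stage $r$. They are independent of $\kappa_r$, and they agree with the actual queries until the stage ends. By Lemma 1(b), each of them triggers Step 2 for at most one key. So a short stage ends in Step 2 with probability at most $(dn/4+1)/K<0.003$.

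The expected number of short stages is thus below $T/100$. Failure during the first $\lfloor dnT/8\rfloor$ queries requires more than $T/2$ short stages. By Markov's inequality, this has probability at most $0.02$. □

**Proof of Proposition 3:**
By Proposition 1(i) and (1), each generator differs from $b$, or from $(1-1/g)b$ in the case of $a_0$, by an integer vector orthogonal to $w$. The entries of this vector are at most $\mu(R^{16}+2)W^3\le g/2$ in absolute value. Thus all generators are patterns with positive entries, and the instances belong to $\mathcal A$.

We construct a vector $\psi$ that represents $\alpha^*$. For each coordinate $l$, let $h$ be the shortest row of its triple, and put $\varphi_i=\alpha^*_l/(o_l)_h$ for all rows $i$ of length $w_h$. Put $\varphi_i=0$ elsewhere, and let $\psi=w^2+\varphi$. Then

$$\|\varphi\|_\infty\le\tfrac14,\qquad\psi^\top o(f)=f(\alpha^*),\qquad\psi^\top b\le2gW^2 .$$

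Swaps preserve $\psi^\top a$. In any other exchange, there are at most $w_h$ new pieces, each of length at most $w_h-1$. Hence

$$\psi^\top t\le w_h(w_h-1)+w_h/4<w_h^2-\tfrac14\le\psi_h .$$

So every exchange other than a swap strictly decreases $\psi^\top a$.

(i) By Proposition 1(ii), $\psi^\top a(f)\le\psi^\top b-\mu\gamma^*_J$ for $f\in\mathcal F$. The other generators satisfy the same bound, because $w_j\psi_i-R^4\gamma_1^*\le2W^3-R\le-1$. The bound therefore holds for all columns of $A^-$, and $\psi/(\psi^\top b-\mu\gamma_J^*)$ is dual feasible. Consequently,

$$z_P>1+\frac{\mu\gamma_J^*}{\psi^\top b}\ge1+\frac{R^{-15T}}{4W^2R^{17}}\ge1+R^{-33T}.$$

(ii) By Proposition 1(iii) and the separation theorem, the form $2\gamma_J$ lies in the convex hull of $\mathcal F\cup\{f^+\}$. So $b$ is a convex combination of generators, and $z_P=1$.

Let $\pi\in D^*$, and put $\alpha_l=\pi^\top o_l$. The inequalities $\pi^\top a(f)\le1=\pi^\top b$ and Proposition 1(iii) give $\alpha=0$. The remaining generators then give $w_j\pi_i=w_i\pi_j$ for consecutive representatives. Rows of equal length have equal dual values because the WSIs are DOIs. Hence $\pi=w/L$. Its degeneracy is at most the number of generators.

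(iii) Define $\tau>0$ and $z$ by

$$\mu\tau\big(\gamma_1^*+(1-1/g)\gamma_J^*\big)=1/g,\qquad z=1+\mu\tau\gamma_J^* .$$

Put $\pi^*=\omega w+\tau\psi$ with $\omega=(z-\tau\psi^\top b)/L$. We have $\omega>0$, since $\tau\psi^\top b\le2BW^2/\mu<1$. So swaps preserve $a^\top\pi^*$, and all other exchanges strictly decrease it. Direct substitution gives

$$b^\top\pi^*=z,\qquad a_0^\top\pi^*=1,\qquad a(f)^\top\pi^*=1+\mu\tau\big(f(\alpha^*)-\gamma_J^*\big).$$

Thus $\pi^*$ is dual feasible. Up to swaps, its tight columns are $a_0,\dots,a_{J-1}$, the $T$ generators of the key forms, and $a(f^0)$. These are $5T+2\le\bar m$ columns.

To prove that $\pi^*$ is optimal, we express $b$ through tight columns. The identity

$$\Gamma_{T+1}+\sum_{r\le T}R^6(R^6+1)^{T-r}(\Gamma_r+s_r)=0$$

shows that $\gamma_J$ is a convex combination of $f^0$ and the key forms. The same combination of their generators is $a'=b-\mu\,o(\gamma_J)$. Put $H=B^{J-1}-\sum_{r=1}^{J-1}B^{r-1}>0$. By telescoping,

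$$a_0+\sum_{r=1}^{J-1}B^{r-1}a_r+Ha'$$

is a positive multiple of $b$. Complementary slackness gives $\pi^*\in D^*$.

Suppose that an optimal solution uses only columns derived from generators other than $a(f^0)$. Its columns are tight, so they arise from tight generators by swaps. Aggregate the rows of equal length, which removes the effect of swaps. The aggregated vectors $b$ and $o_l$ are linearly independent. Hence there are nonnegative weights, not all zero, that satisfy the identity of forms

$$\lambda_0\gamma_1+\sum_{r=1}^{J-1}\lambda_r(B\gamma_{r+1}-\gamma_r-\gamma_J)+\sum_{r\le T}\lambda'_r(\Gamma_r+s_r-\gamma_J)=0 .$$

The coefficients of $\eta_T,\dots,\eta_1$ successively give $\lambda'=0$. The coefficients of $\gamma_1,\dots,\gamma_{J-1}$ then give $\lambda_r=B^{r-1}\lambda_0$, and that of $\gamma_J$ gives $H\lambda_0=0$. So all weights vanish, a contradiction. □

**Proof of Proposition 4:**
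Aggregate the rows of equal length, and mark aggregated vectors by a bar. Consider the covering problem $\min\{\mathbf 1^\top\lambda:\bar A\lambda\ge\bar b,\ \lambda\ge0\}$, which relaxes $P$.

Any feasible solution of it can be converted to a solution of $P$ with the same cost. Let $C_c\ge\bar b_c$ be the coverage of length class $c$. In each column, assign all pieces of class $c$ to row $i$ of that class with probability $b_i/C_c$, and delete them with the remaining probability. Taking expectations gives a solution to $P$. In particular, the covering problem has value $z_P$.

One call per class finds the largest number $M_c$ of its pieces in a column. Initialize the RMP with the columns $M_cu_c$, and put $Q=Q_0=\prod_c[0,1/M_c]$. Note that every point of $Q_0/\bar m$ is dual feasible.

Repeatedly price at the centroid $\pi$ of $Q$. If the returned column satisfies $\bar a^\top\pi>1$, add it to the RMP and intersect $Q$ with $\{\rho:\bar a^\top\rho\le1\}$. Otherwise $\bar b^\top\pi\le z_P$, and we intersect $Q$ with $\{\rho:\bar b^\top\rho\ge\bar b^\top\pi\}$. Every closed halfspace that contains the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum, 1960). Hence each call multiplies the volume of $Q$ by at most $1-1/e$.

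Fix $0<\vartheta<1$, and stop when $\operatorname{vol}Q<(\vartheta/\bar m)^{\bar m}\operatorname{vol}Q_0$. This takes $O(\bar m\log(\bar m/\vartheta))$ calls. Let $z'$ and $\pi'$ be the value and an optimal dual solution of the final RMP. If $(1-\vartheta)z'>z_P$, then the set

$$(1-\vartheta)\pi'+(\vartheta/\bar m)Q_0$$

lies in $Q_0$ and survives all cuts, contrary to the stopping rule. So $(1-\vartheta)z'\le z_P$, and $\vartheta=\varepsilon/2$ gives the approximate bound.

Both $z'$ and $z_P$ are rationals with denominators at most $(\bar mL)^{\bar m}$, and $z'\le\mathbf 1^\top b\le L$. The choice $\vartheta=(\bar mL)^{-2\bar m}/(2L)$ therefore forces $z'=z_P$. Since $\bar m\le L$, the exact bound follows. □

**Proof of Proposition 5:**
Let $G\subseteq A$ attain the minimum in Definition 2. The algorithm does not know $G$. Let $U$ be the set of tight columns that derive from the columns returned so far. If $b\in\operatorname{cone}(U)$, complementary slackness yields an optimal solution.

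Otherwise, Farkas' lemma gives $\rho$ with $\rho^\top b>0$ and $\rho^\top a\le0$ for all $a\in U$. As $b$ lies in the cone of all tight columns, some tight column has positive $\rho$-value. Put

$$\hat\rho_h=\max\{\rho^\top t:\ t\in\mathbb Z_+^I,\ w^\top t\le w_h,\ t^\top\pi^*=\pi^*_h\}.$$

Since $\pi^*$ satisfies the WSIs, for tight $a$ the number $\hat\rho^\top a$ is the largest $\rho$-value of a tight column derived from $a$.

Maximize the triple $(a^\top\pi^*,\ a^\top\hat\rho,\ a^\top w^2)$ lexicographically over $A$. One call suffices, because there are finitely many patterns. The answer $a$ is tight and satisfies $\hat\rho^\top a>0$. So a tight column outside $U$ derives from it.

The column $a$ derives from some $a'\in G$, which is also tight and satisfies $\hat\rho^\top a'\ge\hat\rho^\top a$. Every exchange other than a swap strictly decreases the third objective. Hence $a$ and $a'$ differ only by swaps. It follows that $a'\notin U$ before the call and $a'\in U$ after it. There are thus at most $|G|$ calls. □

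**Proof of Theorems 1 and 2:**
The upper bounds follow from Propositions 4 and 5. For Theorem 2(iii), the equalities are DDOIs exactly when $z_P=1$. Under the promise, this holds exactly when a $(1+\varepsilon)$-approximate solution has cost at most $1+\varepsilon$.

*Choice of parameters.* Put

$$X=\min\{k/\bar m,\ \log(1/\varepsilon),\ \bar m\log L\}\ge300 .$$

In this formula, take $\varepsilon=0$ for Theorem 1, and take $k=\infty$ for Theorems 1(i) and 2. Each claimed lower bound is then $\Omega(\bar mX)$. Choose

$$Y=\Big\lfloor\frac X{300}\Big\rfloor,\quad d=\Big\lfloor\frac{\bar m-3}{21}\Big\rfloor,\quad n=\min\Big\{Y,\Big\lfloor\frac{\log L}{88}\Big\rfloor\Big\},\quad T=\min\Big\{d,\Big\lfloor\frac Yn\Big\rfloor\Big\},\quad R=4^nW^4 .$$

The requirements of Section 3 hold because $W\ge\bar m\ge1053$. Condition (1) holds because $R^{22}=2^{44n}W^{88}\le L$.

If $T=\lfloor Y/n\rfloor$, then $nT\ge Y/2$. Otherwise $T=d$ and $n=\lfloor(\log L)/88\rfloor$. In both cases, $dnT=\Omega(\bar mX)$. From $nT\le Y$, we also get $104\,dnT+2\bar m\le k$.

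Finally, $R^{33T}\le1/\varepsilon$. For $T=1$, this follows from $R^{33}\le2^{66Y}W^{132}$. For $T>1$, we have $n=\lfloor(\log L)/88\rfloor\ge2\log W$, so $R\le16^n$ and $R^{33T}\le2^{132Y}$.

*Simulation of pricing.* Lexicographic tie-breaking is equivalent to a small perturbation of $\pi$ that does not depend on $A$. We may therefore assume that $\pi$ takes distinct values on distinct patterns. Put

$$\hat\pi_h=\max\{\pi^\top t:\ t\in\mathbb Z_+^I,\ w^\top t\le w_h\},\qquad\alpha_l=\hat\pi^\top o_l .$$

The best pattern derived from a generator $a$ has value $\hat\pi^\top a$. Moreover, $\hat\pi^\top a(f)$ equals $\mu f(\alpha)$ plus a term independent of $f$. All generators not indexed by $\mathcal F\cup\{f^+,f^0\}$ are independent of the hidden data. Hence one maximizing form determines the answer to the pricing call.

Draw the hidden data at random, and consider an algorithm that makes at most $dnT/8$ calls. By Proposition 2, with probability at least $0.98$ all its calls can be answered correctly with patterns derived from non-final generators. These answers are the same whether or not the final generator is present.

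*Conclusion.* We examine this event for each task.

- On $A^0$, the algorithm cannot output an optimal solution, by Proposition 3(iii). This proves Theorem 1(i).
- On $A^+$, all columns available to the algorithm belong to $A^-$. By Proposition 3(i), any feasible solution it outputs costs more than $1+\varepsilon$. By Proposition 3(ii), $z_P=1$, $D^*=\{w/L\}$, and $\deg(w/L)\le k$. This proves Theorem 1(ii) and Theorem 2(i) and (ii).
- A decision algorithm gives the same output on $A^+$ and $A^-$. Its average acceptance probabilities on the two thus differ by at most $0.02$, whereas correctness requires a difference of at least $1/3$. This proves Theorem 2(iii). □
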